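# Sharp stiffness bounds for analytic and tame parametrizations of layers in Tucker format

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the factors of a Tucker layer slows down when the weight tensor has a small higher-order singular value $s$. The geometry-aware method of Zangrando et al. avoids this by changing variables in every mode at every iteration. We ask how much of this benefit survives when the change of variables is fixed once, with any number of parameters. We measure a parametrization by the smallest singular value $\sigma$ of its Jacobian on the tangent space. For formats with $q$ compressed modes that satisfy a mild rank condition, we determine the optimal dependence of $\sigma$ on $s$.

For every real-analytic parametrization, all representations of certain explicit tensors in a given compact set have $\sigma=O(s^{q/(q+1)})$. From each of them, gradient flow needs time $\Omega(s^{-2q/(q+1)})$ on a least-squares problem that the geometry-aware method solves in one step. For every tame parametrization that is $C^1$ at full rank and represents all small tensors within a compact set, some parameters have $\sigma=O(s)$. Standard factorizations attain both exponents. We also construct a semialgebraic, non-analytic parametrization whose gradient flow is uniformly well conditioned from balanced initializations.

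## 1 Introduction

Storing a layer as a product of small factors reduces the cost of training and requires no change to the optimizer. Its weak point is conditioning. When the rank is overestimated, the weight tensor has small higher-order singular values, and descent on the factors becomes slow and dependent on the initialization [1, 2].

Zangrando, Schotthöfer, Ceruti, Kusch and Tudisco [1] address this for the Tucker format. In the usual factors, the projected gradient flow contains the pseudoinverses of the unfolded core, a singularity that they attribute to the curvature of the Tucker manifold. Their Theorem 2.1 removes it by a substitution $K_i=U_iS_i$, made in one mode at a time with the other frames frozen. The resulting algorithm, TDLRT, is robust to small singular values. Each iteration costs two gradient evaluations, a QR factorization per mode and a rounding step.

The natural improvement would be one substitution that serves all modes and all iterations. Ordinary backpropagation would then be robust. Candidates include deeper factorizations, normalized factors, Cayley or Householder parametrizations, and networks that generate the factors. Such a parametrization could be asked to be well conditioned in two senses:

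1. at a suitably chosen representation of each tensor;
2. at every representation, so that the initialization does not matter.

We determine how far each goal can be reached. Let $s$ be the smallest higher-order singular value, and let $\sigma$ be the smallest singular value of the Jacobian on the tangent space. For formats with $q$ compressed modes satisfying condition (1) below, the best possible exponent $\alpha$ in a bound $\sigma\ge c\,s^\alpha$ on compact parameter sets is as follows.

| Parametrization | Suitably chosen representation | Every representation |
|---|---|---|
| Real-analytic | $q/(q+1)$ | $1$ |
| Tame, and $C^1$ at full rank | $0$ | $1$ |

The table concerns parametrizations that represent all small tensors within a compact parameter set. Our contributions are:

- A lower bound for **every analytic parametrization**. It yields a training time of order at least $s^{-2q/(q+1)}$ on a problem that TDLRT solves in one step (Theorem 3.1 and Corollary 3.2).
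- A lower bound for **every tame parametrization** of the above kind. At some parameters, it is as stiff as the orthonormal Tucker factorization, up to a constant (Theorem 3.3).
- **Matching constructions** for all four entries of the table (Proposition 4.1 and Theorem 4.2).

### 1.1 Related work

The singular factor equations for Tucker tensors are due to Koch and Lubich [3]. The curvature of the fixed-rank matrix manifold is computed in [4]. Robust integrators [5] and the training methods built on them [1, 2] avoid the singularity by changing frames. Preconditioned methods [6, 7] compensate for it with inverse Gram matrices. Slow convergence has been proved for particular factorizations, for instance in overparameterized matrix sensing [8].

The closest work is that of Levin, Kileel and Boumal [9], who study smooth parametrizations of nonsmooth sets in general. They show that first-order stationarity fails to transfer where the tangent cone is not a linear space, and they give further obstructions for multilinear parametrizations, including Tucker's. Desingularizations of bounded-rank matrices and tensors are studied in [10, 11]. These results are qualitative or concern a specified class of maps. We know of no earlier sharp conditioning bound that ranges over all analytic or all tame parametrizations.

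Our tools are classical. Theorem 3.1 uses unique factorization of analytic germs [12]. Theorem 3.3 uses o-minimal geometry [13] and an argument in the spirit of Milnor's fibration theorem [14] and the theory of fiberings of spheres [15]. Theorem 4.2 combines the variables $K_i$ of [1] with the Kempf–Ness convexity argument [16] and the conservation of balancedness under gradient flow [17, 18].

## 2 Parametrizations of Tucker layers

We compress the first $q\ge1$ modes of a tensor to ranks $r_1,\dots,r_q\ge1$. The other modes are merged into a last mode of size $m$, with $m=1$ if there are none. Norms of tensors are Frobenius norms, $\mathrm{Mat}_i$ is the unfolding along mode $i$, and $G_i(W)=\mathrm{Mat}_i(W)\mathrm{Mat}_i(W)^\top$. Mode indices run over $1,\dots,q$. Put
$$
\mathcal V=\{W\in\mathbb R^{n_1\times\cdots\times n_q\times m}:\operatorname{rank}\mathrm{Mat}_i(W)\le r_i\text{ for all }i\}.
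$$
Let $s(W)$ be the minimum over $i$ of the $r_i$-th singular value of $\mathrm{Mat}_i(W)$. The Tucker manifold is $\mathcal M=\{W\in\mathcal V:s(W)>0\}$. Throughout, we assume
$$
r_i<n_i\qquad\text{and}\qquad r_i<m\prod_{j\ne i}(r_j-1)\qquad\text{for all }i. \tag{1}
$$
Condition (1) covers the following formats, among others:

- $n\times m$ matrices of rank at most $r<\min(n,m)$, with $q=1$;
- $3\times3$ convolution kernels whose two channel modes are compressed to a common rank $r\ge2$, with $q=2$;
- tensors of order $q\ge3$ whose modes are all compressed to a common rank $r\ge3$.

Write $W\in\mathcal M$ as $C\times_iU_i$, where each $U_i$ has orthonormal columns. As in [3], every tangent vector at $W$ has the form
$$
\xi=\dot C\times_iU_i+\sum_iC\times_i\dot U_i\times_{j\ne i}U_j,\qquad U_i^\top\dot U_i=0,
$$
and the terms are orthogonal, so that
$$
\|\xi\|^2=\|\dot C\|^2+\sum_i\|\dot U_iG_i(C)^{1/2}\|^2. \tag{2}
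$$

### 2.1 The gain of a parametrization

Let $\Theta\subset\mathbb R^p$ be an embedded $C^1$ submanifold without boundary, such as $\mathbb R^p$ itself or a product with Stiefel manifolds. A *parametrization* is a continuous map $\varphi:\Theta\to\mathcal V$ that is $C^1$ on the open set $\varphi^{-1}(\mathcal M)$. Parameters in that set are called *regular*. The *gain* at a regular $\theta$ is
$$
\sigma_\varphi(\theta)=\min\{\|D\varphi(\theta)^*\xi\|:\xi\in T_{\varphi(\theta)}\mathcal M,\ \|\xi\|=1\}.
$$

The gain has two interpretations. First, $1/\sigma_\varphi$ is the parameter speed needed to produce the worst unit tangent velocity. It is therefore the size of the stiff coefficient when the projected gradient flow is written in the variables $\theta$. Second, gradient flow on $\mathcal L\circ\varphi$ moves the tensor by $\dot W=-D\varphi D\varphi^*\nabla\mathcal L(W)$. Its slowest tangent direction is slowed by the factor $\sigma_\varphi^2$ relative to the projected gradient flow.

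We call $\varphi$ *analytic* if $\Theta$ and $\varphi$ are real-analytic. We call it *tame* if, near each point, $\Theta$ and $\varphi$ are definable in a fixed o-minimal structure on the real field [13]. Analytic maps and semialgebraic maps are tame. A tame parametrization may involve norms, matrix square roots or polar factors, and it need not be differentiable where the rank drops.

### 2.2 A test problem with overestimated rank

Call the first $r_i-1$ coordinates of mode $i$ *leading*. Let $F_i$ be the span of the remaining ones, so that $\dim F_i\ge2$. By (1), we can choose:

1. a tensor $W_0$ supported on the leading coordinates, with $\operatorname{rank}\mathrm{Mat}_i(W_0)=r_i-1$ for all $i$;
2. unit vectors $b_i$, supported on the leading coordinates of the other compressed modes, with $\mathrm{Mat}_i(W_0)b_i=0$;
3. a unit vector $z\in\mathbb R^m$, which for $q=1$ also satisfies $W_0z=0$ and $z\perp b_1$;
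4. orthonormal pairs $u_i,w_i\in F_i$.

Write $x\otimes_ib$ for the tensor whose mode-$i$ unfolding is $xb^\top$. With $\gamma=1/(2\sqrt{q+1})$ and $v_i=u_i+\gamma w_i$, define
$$
W_\eta=W_0+\eta\sum_iu_i\otimes_ib_i,\qquad
W_\eta^*=W_0+\eta\sum_iv_i\otimes_ib_i+\gamma\eta\,\frac{v_1\otimes\cdots\otimes v_q\otimes z}{(1+\gamma^2)^{q/2}}. \tag{3}
$$
Both tensors lie in $\mathcal V$. The vector $b_i$ is orthogonal to the leading rows of $\mathrm{Mat}_i(W_\eta)$, so $\eta$ is a singular value of that matrix. The difference $W_\eta^*-W_\eta$ is a sum of $q+1$ orthogonal terms of norm $\gamma\eta$. Hence, for small $\eta>0$,
$$
s(W_\eta)=\eta,\qquad\|W_\eta^*-W_\eta\|=\eta/2,\qquad s(W_\eta^*)\ge\eta/2. \tag{4}
$$
The test problem is to minimize $\mathcal L_\eta(W)=\frac12\|W-W_\eta^*\|^2$ starting from $W_\eta$. It does not depend on the parametrization.

## 3 Lower bounds

We first bound the gain of analytic parametrizations and derive the cost in training time. We then turn to tame parametrizations. The proofs are in Appendices A and B.

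**Theorem 3.1 (Analytic parametrizations).** *Let $\varphi$ be analytic and let $\Theta_0\subset\Theta$ be compact. There is $C>0$ such that the following hold for all sufficiently small $\eta>0$ and every $\theta\in\Theta_0$ with $\varphi(\theta)=W_\eta$.*

*(a) The gain satisfies $\sigma_\varphi(\theta)\le C\eta^{q/(q+1)}$.*

*(b) Every $\theta'\in\Theta$ with $\|\varphi(\theta')-W_\eta^*\|\le\gamma\|W_\eta-W_\eta^*\|$ satisfies $\|\theta'-\theta\|\ge\eta^{1/(q+1)}/C$.*

The proof shows that, near $W_0$, every analytic parametrization contains a product of $q+1$ analytic factors, whether or not it was written as a product. By part (b), the parameters must travel much farther than the tensor. This takes time.

**Corollary 3.2 (Training time).** *In the setting of Theorem 3.1, there is $c>0$ such that the following hold for small $\eta$ and every initialization $\theta_0\in\Theta_0$ with $\varphi(\theta_0)=W_\eta$.*

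*(a) Gradient flow on $\mathcal L_\eta\circ\varphi$ needs time at least $c\,\eta^{-2q/(q+1)}$ to bring the error $\|\varphi(\theta)-W_\eta^*\|$ down to $\gamma$ times its initial value.*

*(b) Any iteration satisfying*
$$
\|\theta_{k+1}-\theta_k\|^2\le2\Lambda\big(\mathcal L_\eta(\varphi(\theta_k))-\mathcal L_\eta(\varphi(\theta_{k+1}))\big) \tag{5}
$$
*needs at least $c\,\Lambda^{-1}\eta^{-2q/(q+1)}$ steps to do so.*

*(c) TDLRT [1, Algorithm 1], applied to the compressed modes with learning rate $1$ and relative tolerance $\tau<\eta/(2\|W_\eta^*\|)$, maps $W_\eta$ to $W_\eta^*$ in one iteration.*

Condition (5) is the usual sufficient-decrease inequality. It holds for simultaneous or block-coordinate gradient descent on $\mathbb R^p$ with learning rates at most $\Lambda$ that pass the Armijo test with constant $1/2$. The lower bound is of order $\eta^{-1}$ for matrices, $\eta^{-4/3}$ for two compressed modes, and $\eta^{-3/2}$ for three.

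The next theorem drops analyticity and gives a larger exponent, but only at some parameters.

**Theorem 3.3 (Tame parametrizations).** *Let $\varphi$ be tame, and suppose that the image of some compact subset of $\Theta$ contains a neighborhood of $0$ in $\mathcal V$. Then there are a compact set $\Theta_1\subset\Theta$ and constants $C,\eta_0>0$ such that, for every $0<\eta<\eta_0$, some $\theta\in\Theta_1$ satisfies*
$$
\eta/2\le s(\varphi(\theta))\le2\eta\qquad\text{and}\qquad\sigma_\varphi(\theta)\le C\eta. \tag{6}
$$
*Moreover, let $(\varphi_\delta)_{0\le\delta\le1}$ be parametrizations on $\Theta$, jointly definable in $(\delta,\theta)$ for $\theta$ near $\Theta_1$, with $\|\varphi_\delta-\varphi\|\le\delta$ on $\Theta_1$. Then $C$ and $\eta_0$ can be chosen independently of $\delta$ so that the same conclusion holds for $\varphi_\delta$ whenever also $\eta\ge C\delta$.*

Thus the order $1/s$ of the pseudoinverse in the factor equations [1, Eq. (4)] cannot be lowered by any change of variables in this class. The second statement covers damping: modifying a parametrization at scale $\delta$ leaves it stiff down to that scale.

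The obstruction is topological. Near a rank drop, the small part of the tensor is a rank-one matrix $\eta\,ab^\top$. To turn both $a$ and $b$ cheaply, a small sphere around the rank-drop locus in parameter space would have to fiber over the pairs of directions $(a,b)$. No such fibration exists.

## 4 Matching constructions

The proofs for this section are in Appendix C. Let $\Phi(C,K_1,\dots,K_q)=C\times_iK_i$ be the plain Tucker factorization, with unconstrained $C\in\mathbb R^{r_1\times\cdots\times r_q\times m}$ and $K_i\in\mathbb R^{n_i\times r_i}$.

### 4.1 Standard factorizations attain both exponents

**Proposition 4.1.** *(a) There is a compact parameter set in which every $W\in\mathcal M$ with $\|W\|\le1$ has a representation $\theta$ with $\sigma_\Phi(\theta)\ge s(W)^{q/(q+1)}$.*

*(b) The restriction of $\Phi$ to factors with orthonormal columns has gain at least $\min(1,s(W))$ at every representation of every $W\in\mathcal M$.*

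### 4.2 Removing the stiffness from balanced initializations

Theorem 3.1 needs analyticity, and Theorem 3.3 needs a bad parameter. Both restrictions are necessary. Call $(C,K_1,\dots,K_q)$ *balanced* if $K_i^\top K_i=G_i(C)$ for all $i$, and put
$$
h(W)=W\times_iG_i(W)^{1/2}.
$$

**Theorem 4.2.** *The map $h$ is a homeomorphism of $\mathcal V$, and $\varphi=h^{-1}\circ\Phi$ is a semialgebraic parametrization. Every $W=C\times_iU_i\in\mathcal M$ with orthonormal $U_i$ has the balanced representation $(C,(U_iG_i(C)^{1/2})_i)$. At every balanced regular parameter,*
$$
(2q+1)^{-1/2}\le\sigma_\varphi(\theta)\le\|D\varphi(\theta)\|_{\mathrm{op}}\le2q+1.
$$
*For every $C^1$ loss $\mathcal L$, gradient flow on $\mathcal L\circ\varphi$ preserves balancedness as long as it stays regular.*

### 4.3 The role of curvature

The size of the curvature alone implies neither lower bound for general formats. Positive semidefinite matrices show why. For them, define $s$ and the gain as before.

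**Proposition 4.3.** *The manifold of positive semidefinite $n\times n$ matrices of rank $r$, with $1\le r<n$, has a normal curvature equal to $1/s(W)$ at each $W$. Nevertheless, the semialgebraic map $U\mapsto(UU^\top)^{1/2}$ on $\mathbb R^{n\times r}$ is $\sqrt2$-Lipschitz and has gain at least $1$ at every $U$ of rank $r$. The polynomial map $U\mapsto UU^\top$ has gain at least $\sqrt{2s}$ at every such $U$.*

## 5 Discussion and limitations

Within the classes studied here, the robustness of geometry-aware training cannot be built into a fixed layer for all initializations. Among analytic parametrizations, the plain factorization already has the optimal exponent, and that exponent worsens with each compressed mode.

The constants in the lower bounds depend on the parametrization. This is unavoidable, since parameters can be rescaled. Theorem 3.3 produces stiff parameters but does not say that a random initialization will meet them. Corollary 3.2 does not cover iterations that violate (5), such as those with unbounded preconditioners. We do not treat maps with kinks at full rank, maps that are not tame, or formats that violate (1), such as ranks $(2,2,2)$ with $m=1$. Finally, Theorem 4.2 is a statement about gradient flow. Evaluating $h^{-1}$ requires solving a scaling problem, and discrete gradient steps preserve balancedness only approximately.

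## References

[1] E. Zangrando, S. Schotthöfer, G. Ceruti, J. Kusch, F. Tudisco. Geometry-aware training of factorized layers in tensor Tucker format. NeurIPS, 2024. arXiv:2305.19059.

[2] S. Schotthöfer, E. Zangrando, J. Kusch, G. Ceruti, F. Tudisco. Low-rank lottery tickets: finding efficient low-rank neural networks via matrix differential equations. NeurIPS, 2022.

[3] O. Koch, C. Lubich. Dynamical tensor approximation. SIAM J. Matrix Anal. Appl. 31, 2010.

[4] F. Feppon, P. Lermusiaux. A geometric approach to dynamical model order reduction. SIAM J. Matrix Anal. Appl. 39, 2018.

[5] G. Ceruti, J. Kusch, C. Lubich. A rank-adaptive robust integrator for dynamical low-rank approximation. BIT 62, 2022.

[6] H. Kasai, B. Mishra. Low-rank tensor completion: a Riemannian manifold preconditioning approach. ICML, 2016.

[7] T. Tong, C. Ma, A. Prater-Bennette, E. Tripp, Y. Chi. Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. JMLR 23, 2022.

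[8] N. Xiong, L. Ding, S. Du. How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. ICLR, 2024.

[9] E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

[10] Q. Rebjock, N. Boumal. Optimization over bounded-rank matrices through a desingularization enables joint global and local guarantees. arXiv:2406.14211.

[11] B. Gao, R. Peng, Y. Yuan. Desingularization of bounded-rank tensor sets. arXiv:2411.14093.

[12] J. M. Ruiz. *The Basic Theory of Power Series*. Vieweg, 1993.

[13] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[14] J. Milnor. *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968.

[15] W. Browder. Fiberings of spheres and H-spaces which are rational homology spheres. Bull. Amer. Math. Soc. 68, 1962.

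[16] G. Kempf, L. Ness. The length of vectors in representation spaces. Lecture Notes in Mathematics 732, 1979.

[17] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[18] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.

[19] H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. Comm. Math. Phys. 81, 1981.

## A Proofs of Theorem 3.1 and Corollary 3.2

We first isolate the small part of a tensor near $W_0$. Let $J_i=(0,I)$ be the coordinate projection onto $F_i$. Let the columns of $R_i$ be a basis of the row space of $\mathrm{Mat}_i(W_0)$. For $W$ near $W_0$, split off the leading rows and set
$$
\mathrm{Mat}_i(W)R_i=\begin{pmatrix}A_i\\B_i\end{pmatrix},\qquad Q_i(W)=(-B_iA_i^{-1},\ I).
$$
The square block $A_i$ is invertible near $W_0$, and $Q_i(W_0)=J_i$. If $r_i=1$, take $Q_i=I$.

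The kernel of $Q_i(W)$ is an $(r_i-1)$-dimensional subspace of the range of $\mathrm{Mat}_i(W)$. Hence $Q_i(W)\mathrm{Mat}_i(W)$ has rank at most one for $W\in\mathcal V$. Define the analytic maps
$$
g_i(W)=Q_i(W)\mathrm{Mat}_i(W)b_i,\qquad g_0(W)=W\times_{i=1}^qQ_i(W)\times_{q+1}z^\top.
$$
For $W\in\mathcal V$, the vector $g_i(W)$ and all mode-$i$ fibers of $g_0(W)$ lie on a common line. Moreover,
$$
\begin{aligned}
g_i(W_0+\Delta)&=J_i\mathrm{Mat}_i(\Delta)b_i+O(\|\Delta\|^2),\\
g_0(W_0+\Delta)&=\Delta\times_iJ_i\times_{q+1}z^\top+O(\|\Delta\|^2).
\end{aligned} \tag{7}
$$
The first expansion uses $\mathrm{Mat}_i(W_0)b_i=0$. In the second, the contribution of $W_0$ vanishes when $q=1$, by the choice of $z$. When $q\ge2$, it is $O(\|\Delta\|^q)$, because each $J_i$ annihilates $W_0$.

At $W_\eta$ all the blocks $B_i$ vanish. Therefore
$$
Q_i(W_\eta)=J_i,\qquad g_i(W_\eta)=\eta u_i,\qquad g_0(W_\eta)=0. \tag{8}
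$$

**Lemma A.1.** *Let $\varphi$ be analytic with $\varphi(\bar\theta)=W_0$. Suppose that none of $g_1\circ\varphi,\dots,g_q\circ\varphi$ vanishes identically near $\bar\theta$. Then there are analytic scalars $a_0,\beta_i$ and analytic $F_i$-valued maps $a_i$ near $\bar\theta$ such that*
$$
g_i\circ\varphi=\beta_ia_i,\qquad g_0\circ\varphi=a_0\,a_1\otimes\cdots\otimes a_q. \tag{9}
$$

*Proof.* The ring $\mathcal O$ of real-analytic germs at $\bar\theta$ is a unique factorization domain [12]. Let $\beta_i$ be a greatest common divisor of the entries of $g_i\circ\varphi$, and let $a_i$ be the quotient.

Suppose that $x$ is a vector over $\mathcal O$ and that all $2\times2$ minors of $(x,a_i)$ vanish. Then $x=(f/e)a_i$ for coprime $f,e\in\mathcal O$. The denominator $e$ divides every entry of $a_i$, so it is a unit. Thus $x$ is an $\mathcal O$-multiple of $a_i$.

Since $\mathcal O$ has no zero divisors, these minors vanish for every mode-$i$ fiber $x$ of $g_0\circ\varphi$. Taking $i=1$ gives $g_0\circ\varphi=a_1\otimes X$ with $X$ analytic. As $a_1\ne0$ in $\mathcal O$, the minors for $i=2$ also vanish for the fibers of $X$. Repeating the argument proves (9). ∎

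*Proof of Theorem 3.1.* Cover the compact set $\Theta_0\cap\varphi^{-1}(W_0)$ by finitely many open balls. Choose them so small that, on the part of $\Theta$ in each doubled ball, either some $g_i\circ\varphi$ with $i\ge1$ vanishes identically, or (9) holds with $a_0,\dots,a_q$ Lipschitz. Let $\ell$ be a common Lipschitz constant.

By compactness, for small $\eta$ every $\theta\in\Theta_0$ with $\varphi(\theta)=W_\eta$ lies in one of the balls. By (8), that ball is of the second kind, and
$$
|\beta_i(\theta)|\,\|a_i(\theta)\|=\eta,\qquad\langle w_i,a_i(\theta)\rangle=0,\qquad a_0(\theta)=0. \tag{10}
$$

(a) Consider the unit tensors and scalar functions
$$
\xi_i=w_i\otimes_ib_i,\quad f_i=\langle w_i,g_i\rangle,\qquad
\xi_0=u_1\otimes\cdots\otimes u_q\otimes z,\quad f_0=\langle u_1\otimes\cdots\otimes u_q,g_0\rangle.
$$
For $j=0,\dots,q$, the line $W_\eta+x\xi_j$ lies in $\mathcal V$, and all the $B_i$ vanish along it. Hence $\xi_j$ is tangent to $\mathcal M$ and $f_j(W_\eta+x\xi_j)=x$.

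We may assume $\sigma=\sigma_\varphi(\theta)>0$. Then $\xi_j$ has a preimage under $D\varphi(\theta)$ of norm at most $1/\sigma$, so $\sigma\le\|D(f_j\circ\varphi)(\theta)\|$. Differentiating (9) and using (10) gives
$$
\sigma\le\ell\,|\beta_i(\theta)|\quad(i=1,\dots,q),\qquad\sigma\le\ell\prod_i\|a_i(\theta)\|.
$$
The product of these $q+1$ inequalities is $\sigma^{q+1}\le\ell^{q+1}\eta^q$.

(b) If $\theta'$ lies outside the doubled ball, then $\|\theta'-\theta\|$ is bounded below by a constant and we are done. Otherwise put $W'=\varphi(\theta')$, so that $\|W'-W_\eta^*\|\le\gamma\eta/2$. By (3) and (7),
$$
\|g_i(W')-\eta v_i\|\le\gamma\eta/2+O(\eta^2),\qquad\|g_0(W')\|\ge\gamma\eta/2-O(\eta^2).
$$
For small $\eta$, it follows that
$$
\langle w_i,g_i(W')\rangle\ge\gamma\eta/4,\qquad\|g_i(W')\|\le2\eta,\qquad\|g_0(W')\|\ge\gamma\eta/4.
$$
The vector $a_i(\theta')$ is parallel to $g_i(W')$. With (10), this yields
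$$
\|a_i(\theta')\|\le\frac8\gamma|\langle w_i,a_i(\theta')\rangle|\le\frac{8\ell}\gamma\|\theta'-\theta\|,\qquad|a_0(\theta')|\le\ell\|\theta'-\theta\|.
$$
Substituting in (9) gives $\gamma\eta/4\le(8/\gamma)^q(\ell\|\theta'-\theta\|)^{q+1}$. ∎

*Proof of Corollary 3.2.* By (4), the initial loss is $\eta^2/8$. Along gradient flow, the Cauchy–Schwarz inequality gives
$$
\|\theta(t)-\theta_0\|^2\le t\int_0^t\|\dot\theta\|^2\le t\eta^2/8.
$$
Likewise, (5) gives $\|\theta_k-\theta_0\|^2\le k\Lambda\eta^2/4$. Theorem 3.1(b) now implies (a) and (b).

Part (c) is an instance of the exactness property in [5], which we verify directly. Write $\mathrm{Mat}_i(W_\eta)=U_iS_iV_i^\top$ with orthonormal $U_i,V_i$ and invertible $S_i$. The factor gradient is $\mathrm{Mat}_i(W_\eta-W_\eta^*)V_iS_i^\top$. The augmented basis therefore spans a space containing the range of $\mathrm{Mat}_i(W_\eta^*)V_i$. By (4), this matrix has rank $r_i$, so its range is that of $\mathrm{Mat}_i(W_\eta^*)$. The core step with learning rate $1$ returns the projection of $W_\eta^*$ onto the augmented bases, which is $W_\eta^*$. Rounding leaves it unchanged because $s(W_\eta^*)>\tau\|W_\eta^*\|$. ∎

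## B Proof of Theorem 3.3

We use four standard facts about o-minimal structures [13].

- **(T1)** A nonempty definable set is a $C^1$ submanifold near some of its points. The boundary of a definable open subset of a definable manifold has smaller dimension than the manifold. A definable map on a cube is $C^1$ off a set of measure zero.
- **(T2)** A definable family of nonempty sets has a definable selection.
- **(T3)** For a definable family of real functions on an interval, there is $\nu$ such that each member is continuous and monotone on each of at most $\nu$ open subintervals, which together omit finitely many points.
- **(T4)** The target of a continuous definable map has a finite definable partition such that the map is a trivial bundle over each piece.

We prove the statement for families. The first statement is the case $\varphi_\delta=\varphi$, $\delta=0$.

**Step 1: reduction to rank-one matrices.** For small $\kappa>0$, put
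$$
\bar W=\kappa\Big(W_0+\sum_{i\ge2}u_i\otimes_ib_i\Big).
$$
This tensor has rank $r_1-1$ in mode $1$ and rank $r_j$ in modes $2\le j\le q$. It is the limit of $\bar W+x\,u_1\otimes_1b_1\in\mathcal M$ as $x\downarrow0$. By the covering hypothesis, there is a limit $\bar\theta$ of regular parameters with $\varphi(\bar\theta)=\bar W$.

For $j\ge2$, let $U_j$ be an orthonormal basis of the range of $\mathrm{Mat}_j(\bar W)$. For $W\in\mathcal V$ near $\bar W$, the range of $\mathrm{Mat}_j(W)$ has a unique basis $\widetilde U_j$ with $U_j^\top\widetilde U_j=I$, and $\widetilde U_j\to U_j$ as $W\to\bar W$. Put
$$
N(W)=\mathrm{Mat}_1(W\times_{j\ge2}U_j^\top).
$$
The tensor $W$ is recovered by folding $N(W)$ and multiplying mode $j$ by $\widetilde U_j$. Choose orthonormal coordinates in which $N(\bar W)$ vanishes outside an invertible leading block of size $r_1-1$. Define the Schur complement
$$
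\Pi(W)=N_{22}-N_{21}N_{11}^{-1}N_{12}\in\mathbb R^{k\times l}.
$$
By (1), $k=n_1-r_1+1\ge2$ and $l=m\,r_2\cdots r_q-r_1+1\ge2$. Let $\mathcal R$ be the manifold of $k\times l$ matrices of rank one. It has dimension $k+l-1\ge3$.

On a small relatively open ball $\mathcal U\subset\mathcal V$ around $\bar W$, the following hold.

1. The map $\Pi$ is Lipschitz and takes values in $\mathcal R\cup\{0\}$.
2. We have $\frac12\|\Pi(W)\|\le s(W)\le2\|\Pi(W)\|$.
3. For $W\in\mathcal M$, each $\zeta\in T_{\Pi(W)}\mathcal R$ equals $D\Pi(W)\xi$ for some $\xi\in T_W\mathcal M$ with $\|\xi\|\le2\|\zeta\|$.

Indeed, $\Pi$ is rational, and block elimination writes $\mathrm{Mat}_1(W)$ as $\operatorname{diag}(N_{11},\Pi)$ multiplied on both sides by matrices that tend to isometries as $W\to\bar W$. This gives properties 1 and 2. For property 3, vary $N_{22}$ alone and keep the other blocks and the $\widetilde U_j$ fixed.

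Near $\bar\theta$, put $\psi=\Pi\circ\varphi$ and $\psi_\delta=\Pi\circ\varphi_\delta$. Define their gains relative to $\mathcal R$. Property 3 gives $\sigma_{\varphi_\delta}\le2\sigma_{\psi_\delta}$. It therefore suffices to find a parameter with $\|\psi_\delta\|=\eta$ and $\sigma_{\psi_\delta}=O(\eta)$.

**Step 2: coordinates at a rank drop.** The boundary $\Gamma$ of $\{\psi\ne0\}$ contains $\bar\theta$. By (T1), it is a $C^1$ submanifold of codimension $c\ge1$ near one of its points. A definable $C^1$ chart identifies a compact neighborhood $\Theta_1$ of this point with $D\times B$. Here $D$ is a cube, possibly a single point, $B$ is the closed unit ball in $\mathbb R^c$, and $\Gamma$ becomes $D\times\{0\}$. The chart changes gains by a bounded factor. We write its coordinates as $(x,y)$.

The set $\{\psi\ne0\}$ is nonempty, open and closed in $D\times(B\setminus\{0\})$. If $c\ge2$, it is therefore the whole of that set. If $c=1$, it contains one side, and we replace $B$ by that side, $[0,1]$. In both cases, $\psi(x,y)=0$ exactly when $y=0$.

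Choose $\eta_0$ so that $\|\psi(x,y)\|\ge2\eta_0$ whenever $\|y\|=1$. Apply (T4) to $(x,y)\mapsto(x,\|\psi(x,y)\|)$. By cell decomposition, after shrinking $D$ and $\eta_0$, one piece contains $D\times(0,\eta_0]$. Raising the level in this trivialization gives, for each $x\in D$ and $0<\eta<\eta_0$, a continuous retraction
$$
B\setminus\{0\}\longrightarrow Y_{x,\eta}:=\{y\in B:\|\psi(x,y)\|\ge\eta/2\}. \tag{11}
$$
If $C$ is large and $C\delta\le\eta<\eta_0$, then $\varphi_\delta(\Theta_1)\subset\mathcal U$ and $\|\psi_\delta-\psi\|\le\eta/4$ on $\Theta_1$. We assume this from now on.

**Step 3: every slice has a critical point.** Fix $x\in D$ and write $f=\psi_\delta(x,\cdot)$. We claim that there is $y$ with $\|f(y)\|=\eta$ at which $Df(y)$ is not onto $T_{f(y)}\mathcal R$.

We have $\|f(0)\|<\eta$, and $\|f(y)\|>\eta$ for $\|y\|=1$. The level set $\{\|f\|=\eta\}$ is thus a nonempty compact subset of $\{0<\|y\|<1\}$. If $c<3$, the claim follows from $\dim\mathcal R\ge3$.

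Let $c\ge3$, and suppose that $f$ is a submersion at every point of the level set. Choose an attained value $\eta\,\bar a\bar b^\top$, with $\bar a$ and $\bar b$ unit vectors. The sphere
$$
X=\{\eta\,a\bar b^\top:\|a\|=1\}
$$
has codimension $l$ in $\mathcal R$. A connected component $E$ of $f^{-1}(X)$ is then a compact $C^1$ manifold without boundary, of dimension $c-l\le c-2$. The map
$$
\pi:E\to\mathbb{RP}^{k-1},\qquad\pi(y)=\operatorname{range}f(y),
$$
is a submersion. By Ehresmann's theorem, which holds for proper $C^1$ submersions, it is a fiber bundle.

The map $\pi$ is also null-homotopic. Since $\dim E<c-1$, the radial projection of $E$ misses a point $\omega$ of the unit sphere. Hence $E$ lies in $B\setminus\{t\omega:t\ge0\}$, which is star-shaped about $-\omega/2$. So $E$ contracts to a point within $B\setminus\{0\}$. Since $E\subset Y_{x,\eta}$, composing with (11) gives a contraction within $Y_{x,\eta}$. There $\|f\|\ge\eta/4$, so $\operatorname{range}f$ is defined and continuous throughout the contraction.

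Lift this null-homotopy through the bundle $\pi$, starting from the identity of $E$. The lift ends at a map of $E$ into a single fiber. That fiber is a proper subset of $E$, since $k\ge2$. A non-surjective self-map of a closed connected manifold has degree $0$ modulo $2$, whereas the identity has degree $1$. This contradiction proves the claim.

**Step 4: motion along the rank-drop locus contributes only $O(\eta)$.** By (T2), select such a critical point $y(x)$ definably in $(x,\eta,\delta)$. If $D$ is a point, the gain there is zero and we are done. Otherwise put
$$
H(x)=\eta^{-1}\psi_\delta(x,y(x)).
$$
The entries of $H$ lie in $[-1,1]$. By (T3), on each line parallel to a coordinate axis, the absolute value of the derivative of each entry has integral at most $2\nu$. Here $\nu$ is independent of the line, of $\eta$ and of $\delta$. By Fubini's theorem and (T1), there is an interior point $x$ at which $y(\cdot)$ is differentiable and $\|DH(x)\|\le C'$, with $C'$ independent of $\eta$ and $\delta$.

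At $(x,y(x))$, choose a unit vector $\zeta$ tangent to $\mathcal R$ with $(D_y\psi_\delta)^*\zeta=0$. The chain rule gives
$$
\eta\,DH=D_x\psi_\delta+D_y\psi_\delta\,Dy.
$$
Therefore $(D_x\psi_\delta)^*\zeta=\eta\,DH^*\zeta$, and
$$
\sigma_{\psi_\delta}\le\|(D\psi_\delta)^*\zeta\|\le C'\eta.
$$
With Step 1, this proves (6). ∎

## C Proofs of the constructions

We use the Araki–Yamagami inequality [19]: for real matrices of equal size,
$$
\|(AA^\top)^{1/2}-(BB^\top)^{1/2}\|\le\sqrt2\,\|A-B\|. \tag{12}
$$

*Proof of Proposition 4.1.* Write $W=C\times_iU_i$ with orthonormal $U_i$, and put $G_i=G_i(C)$ and $s=s(W)$. Part (b) follows from (2), since $\|\dot U_iG_i^{1/2}\|\ge s\|\dot U_i\|$.

For (a), choose the $U_i$ so that the $G_i$ are diagonal. With $\mu=1/(q+1)$, take
$$
\theta=\big(C\times_iG_i^{-\mu/2},\ (U_iG_i^{\mu/2})_i\big).
$$
The absolute value of an entry $e$ of $C$ is at most the corresponding diagonal entry of each $G_i^{1/2}$. The rescaled entry therefore has absolute value at most $|e|^{1-q\mu}\le1$. The factors are bounded as well, so these parameters lie in a fixed compact set.

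The tangent vector $\xi$ in (2) is the image under $D\Phi(\theta)$ of
$$
\big(\dot C\times_iG_i^{-\mu/2},\ (\dot U_iG_i^{\mu/2})_i\big).
$$
Since $1-\mu=q\mu$, this preimage has norm at most $s^{-q\mu}\|\xi\|$. ∎

*Proof of Theorem 4.2.* The map $\Phi$ is invariant under the gauge transformations $(C,K_i)\mapsto(C\times_iA_i^{-1},K_iA_i)$. Those with orthogonal $A_i$ preserve balancedness. Put $\Delta_i(\theta)=K_i^\top K_i-G_i(C)$. For symmetric matrices $H_i$, let
$$
\theta_x=\big(C\times_ie^{-xH_i},\ (K_ie^{xH_i})_i\big),\qquad n(x)=\|\theta_x\|^2.
$$
Then
$$
n'(x)=2\sum_i\langle H_i,\Delta_i(\theta_x)\rangle. \tag{13}
$$
In eigenbases of the $H_i$, the function $n$ is a nonnegative combination of exponentials. If the $K_i$ are injective and some $H_i\ne0$, then $n''>0$.

**The map $h$ is a homeomorphism.** It preserves the range of every $\mathrm{Mat}_i$. To solve $h(W)=T$ for $T\ne0$, we may thus restrict to these ranges and assume that each $G_i(T)$ is invertible. Solutions then correspond to balanced factorizations $T=W\times_iP_i$ with $P_i$ positive definite.

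Among all factorizations of $T$ with square factors, one has least norm. Its factors are invertible, and it is balanced by (13). An orthogonal gauge transformation makes its factors positive definite. This proves existence.

Given two solutions, write $P_i'=P_ie^{H_i}O_i$ with $H_i$ symmetric and $O_i$ orthogonal. Then $n'(0)=n'(1)=0$, so all $H_i$ vanish. Uniqueness of the polar decomposition gives $P_i'=P_i$.

Thus $h$ is a continuous bijection of the closed cone $\mathcal V$. It is positively homogeneous of degree $q+1$ and vanishes only at $0$. It is therefore proper, and hence a homeomorphism. Its graph is semialgebraic.

**The map $h$ is a diffeomorphism of $\mathcal M$.** It is smooth on $\mathcal M$, where each $G_i(W)$ has constant rank. Lift a smooth curve $W=C\times_iU_i$ in $\mathcal M$ to the balanced curve
$$
\theta=\big(C,\ (U_iG_i(C)^{1/2})_i\big),\qquad\text{so that}\qquad\Phi(\theta)=h(W). \tag{14}
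$$
Suppose that $Dh(W)\dot W=0$, so that $D\Phi(\theta)\dot\theta=0$. Projecting mode $i$ onto the orthogonal complement of the range of $K_i$ shows that $\dot K_i=K_iA_i$ for some $A_i$. It follows that $\dot C=-\sum_iC\times_iA_i$.

The skew parts of the $A_i$ preserve balancedness to first order, and so does $\dot\theta$. Hence the symmetric parts $H_i$ do too. By (13), $n''(0)=0$, so all $H_i$ vanish. Finally, $W=C\times_iK_i(K_i^\top K_i)^{-1/2}$ is invariant under orthogonal gauge transformations, so $\dot W=0$.

Thus $h$ is a diffeomorphism of $\mathcal M$, and $\varphi$ is a semialgebraic parametrization. By (14), it maps the stated balanced parameter to $W$.

**Conservation.** The gradient of $\sum_i\langle H_i,\Delta_i\rangle$ is $2\frac{d}{dx}\theta_x|_{x=0}$, which lies in $\ker D\varphi$. The gradient of $\mathcal L\circ\varphi$ is orthogonal to this kernel. Hence each $\Delta_i$ is constant along regular gradient flow. The same identity shows that the regular balanced parameters form a submanifold whose normal space lies in $\ker D\varphi$.

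**The bounds.** It suffices to consider velocities of balanced curves. Along such a curve, $U_i=K_iG_i^{-1/2}$ has orthonormal columns and $\varphi(\theta)=C\times_iU_i$. By (12),
$$
\dot K_i=\dot U_iG_i^{1/2}+U_iE_i,\qquad E_i:=\tfrac{d}{dt}G_i^{1/2},\qquad\|E_i\|\le\sqrt2\,\|\dot C\|.
$$
Given $\xi$, choose the velocity in (2). The two terms of $\dot K_i$ are then orthogonal, so $\|\dot\theta\|^2\le(2q+1)\|\xi\|^2$. This proves the lower bound. For an arbitrary balanced velocity,
$$
\|\dot W\|\le\|\dot C\|+\sum_i\|\dot U_iG_i^{1/2}\|\le(1+\sqrt2\,q)\|\dot C\|+\sum_i\|\dot K_i\|\le(2q+1)\|\dot\theta\|,
$$
where the last step is the Cauchy–Schwarz inequality. ∎

*Proof of Proposition 4.3.* Let $u$ be a unit eigenvector of $W$ for the eigenvalue $s$, and let $a$ be a unit vector in its kernel. The curve
$$
W+x(au^\top+ua^\top)+x^2s^{-1}aa^\top
$$
stays in the manifold. At $x=0$, it has speed $\sqrt2$ and normal acceleration of norm $2/s$. Its normal curvature is therefore $1/s$.

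Write $U=QS$, where $Q$ has orthonormal columns and $S$ is positive definite. For $W=(UU^\top)^{1/2}=QSQ^\top$ and a tangent vector $\xi$, take $\dot U=\xi Q$. Then
$$
\dot WW+W\dot W=\dot UU^\top+U\dot U^\top=\xi W+W\xi.
$$
The map $\xi\mapsto\xi W+W\xi$ is injective on the tangent space, so $\dot W=\xi$. Since $\|\dot U\|\le\|\xi\|$, the gain is at least $1$. The Lipschitz bound is (12).

For $W=UU^\top$, the adjoint of the differential sends $\xi$ to $2\xi U$. For tangent $\xi$, we have $\|2\xi U\|^2\ge4s\|\xi Q\|^2\ge2s\|\xi\|^2$. ∎
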